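\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathsf V}
\newcommand{\KL}{\mathrm{KL}}

\title{The Price of Action-Triggered Observations\\ in Linear Reinforcement Learning}
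\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of learning a linear MDP with action-triggered observations depends on the mean episode length $H=1/(1-\gamma)$ and the smallest observation probability $\beta$. The learner has no offline data and no estimate of the action-sequence feature map. Our algorithm has regret $\widetilde O(d^2\,\Upsilon\sqrt K)$ over $K$ episodes in dimension $d$, plus a term polylogarithmic in $K$, where
\[
\Upsilon=H\sqrt{\big(\sqrt H+\min\{H,1/\beta\}\big)/\beta}.
\]
For every $H$ and every $\beta\le1/2$, we prove a lower bound that matches the leading term up to a factor $(H/\beta)^{o(1)}$. The rate has three regimes: $H^{5/4}/\sqrt\beta$, $H/\beta$ and $H^{3/2}/\sqrt\beta$. In particular, losing half of the observations raises the optimal horizon exponent from $1$ to exactly $5/4$. The upper bound rests on a regression whose weights depend on the next state.
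\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) is often applied to systems that are measured only occasionally. Sensors drop readings, tests are expensive, and the decision taken may determine whether its outcome is seen. Between measurements the agent acts blindly. It must learn which blind actions are safe from the same sparse measurements.

Ryabchenko and Mou \cite{RM} model this situation by Action-Triggered Sporadically Traceable MDPs (ATST-MDPs), in which action $a$ reveals the next state with probability $\beta_a$. For linear MDPs they construct a feature map $\psi$ on action-sequences. Given an accurate estimate of $\psi$, they obtain regret $\widetilde O(\sqrt{d^3H^3K})$ for all observation probabilities. However, $\psi$ depends on the unknown dynamics. It is estimated from $\widetilde O(K^2d^4H^4)$ fully observed exploratory transitions, which are not charged to the regret. Fully online learning is left open there, and with it the basic question: \emph{how much harder does learning become when observations go missing?}

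\paragraph{Contributions.} We answer this question in terms of $H$, $\beta=\min_a\beta_a$ and $K$.
\begin{itemize}[leftmargin=0.5cm,itemsep=0.05cm]
\item We identify the minimax rate $\Upsilon\sqrt K$. Missing observations cost a polynomial factor in the horizon even at $\beta=1/2$. The horizon exponent $3/2$ of \cite{RM} is attainable online exactly when $\beta\ge H^{-1/2-o(1)}$ (Section~\ref{sec:main}).
\item We construct an off-policy estimator with a separate covariance matrix for each next state. It uses every observation, including those that follow long blind stretches (Section~\ref{sec:est}).
\item We turn the estimator into an online algorithm. It needs no coverage assumption, and its regret does not depend on the number of states (Section~\ref{sec:alg}).
\item We give two families of hard instances that together match the upper bound in all three regimes (Section~\ref{sec:low}).
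\end{itemize}
The results are statistical. The algorithm is not computationally efficient, its lower-order term is a large polynomial, and we do not determine the optimal power of $d$.

\paragraph{Related work.} Under full observation, linear MDPs \cite{Jin} have known minimax rates in the time-inhomogeneous case \cite{He} and horizon-free bounds in the homogeneous case \cite{Zhang}. Chen, Jain and Luo \cite{CJL} prove regret $\widetilde O(d^{3.5}B_\star\sqrt K)$ for linear stochastic shortest path, where $B_\star$ bounds the optimal cost. Geometric horizons are a special case with $B_\star\le H$, so the fully observed horizon exponent is $1$. For tabular models, Chen et al.\ \cite{Chen} prove $\sqrt K$ regret with missing or delayed states, and Lee and Jamieson \cite{LJ} find the minimax rate for delays. Those bounds are polynomial in the numbers of states and actions, as are the general bounds for revealing POMDPs \cite{Liu}. Purchased observations are studied in \cite{Nam}, and learning from episode returns alone in \cite{Zhuo}.

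We take the model and the action-matrix calculus from \cite{RM}. We also use known sets \cite{Rmax}, determinant doubling \cite{AYPS}, elimination with optimal designs \cite{LS}, one-step estimation \cite{vdV}, the total-variance argument \cite{Azar}, and weights that combine variance with uncertainty \cite{ZG}. To our knowledge, the dependence of the weights on the next state and the two lower bounds are new.

\section{Problem Setting}

\paragraph{Linear ATST-MDPs.} The state space $\cS$ is measurable, the action space $\cA$ has $A$ elements, and $H=1/(1-\gamma)\ge4$. Every episode starts at the same known state $s_1$. At step $t$ the agent plays $a_t$ and earns $r(s_t,a_t)\in[0,1]$, and $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$ is drawn. With probability $1-\gamma$ the episode ends and its total reward is shown. Otherwise, with probability $\beta_{a_t}$, a \emph{data-burst} shows $s_{t+1}$ and the reward so far. Let $B_t$ be the indicator of this burst. The episode length $N$ has $\E N=H$ and $\E N^2\le2H^2$.

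\begin{assumption}[Linear MDP, \cite{Jin}]\label{as:lin}
We have $\mathbb P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot)$ and $r(s,a)=\phi(s,a)^\top\theta$, where $\mu$ is a vector of $d$ signed measures, $\|\phi(s,a)\|_2\le1$, and $\|\theta\|_2,\||\mu|(\cS)\|_2\le\sqrt d$.
\end{assumption}

The learner knows $\phi$, $\gamma$, $(\beta_a)_a$ and $K\ge3$. A \emph{model} is any pair $(\mu,\theta)$ that defines an MDP satisfying Assumption~\ref{as:lin}. A \emph{policy} maps the last observed state and the actions played since to the next action. Some policy attains the optimal value $V^*$ under these observation constraints \cite[Theorem 3.1]{RM}. The regret is
\[
\cR_K=K\,V^*(s_1)-\E[\text{total reward in $K$ episodes}].
\]

\paragraph{Notation.} We write $\mu g=\int g\,d\mu\in\R^d$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The \emph{record} $y_t$ consists of the last observed state and all actions played from it, including $a_t$. For a record $y$, let $s(y)$ be its state, $a(y)$ its last action, and $|y|$ its number of actions. Concatenation is $\oplus$. The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve absolute constants only, and $\poly$ stands for $(dAH\log K/\beta)^{O(1)}$.

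\section{The Minimax Rate}\label{sec:main}

Put $W=\sqrt H+\min\{H,1/\beta\}$, so that $\Upsilon=H\sqrt{W/\beta}$.

\begin{theorem}[Upper bound]\label{thm:up}
In every linear ATST-MDP with $\beta=\min_a\beta_a>0$, the algorithm of Section~\ref{sec:alg} satisfies
\[
\cR_K\le C\,d^2\,\Upsilon\sqrt K\log K+\poly .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low}
Let $\beta\in(0,1/2]$, $X=H/\beta$ and $K\ge X$. There are two families of linear ATST-MDPs with $\beta_a\equiv\beta$ and $|\cS|,A\le X^{O(1)}$, each with common features and rewards, such that every learner has
\begin{enumerate}[label=(\alph*)]
\item $\cR_K\ge c\,H^{5/4}\sqrt{K/(\beta\log H)}$ on a member of the first family, where $d=O(\log H)$;
\item $\cR_K\ge e^{-C\log^{2/3}X}\,H\sqrt{K\min\{H,1/\beta\}/\beta}$ on a member of the second, where $d\le e^{C\log^{2/3}X}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Three regimes]\label{cor}
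Fix $b\ge0$ and let $\beta=\min\{1/2,H^{-b}\}$. The smallest exponent $e$ for which some constant $C'$ and some learner guarantee $\cR_K\le C'(d\log K)^{C'}H^e\sqrt K+(dAH\log K)^{C'}$ on all instances is
\[
e(b)=\begin{cases}5/4+b/2,&0\le b\le1/2,\\ 1+b,&1/2\le b\le1,\\ 3/2+b/2,&b\ge1.\end{cases}
\]
\end{corollary}

Indeed, $\Upsilon=\Theta(H^{e(b)})$. In Theorem~\ref{thm:low} we have $d=H^{o(1)}$ and $A$ polynomial in $H$, so taking $K$ to be a large power of $H$ rules out every smaller exponent.

The exponent $5/4$ has a simple explanation. Suppose a blind action is fatal on a set $E$ of states. A good policy that uses this action enters $E$ with probability about $1/H$ per step. There are too many blind actions to try separately, so data must be shared between policies. If other policies enter $E$ with probability $q$, their data measure the risk with variance $q$. There can be $1/q$ disjoint sets of this kind, and dividing the episodes among policies that avoid each one gives effective variance $1/(Hq)$. The hardest case is $q=H^{-1/2}$, where both options inflate the variance by $\sqrt H$.

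\section{Next-State Weights Enable Off-Policy Estimation}\label{sec:est}

This section shows how to correct a \emph{reference model} $(\mu^0,\theta^0)$ using fresh episodes. Write $\delta=\mu-\mu^0$, where $\mu$ belongs to the true model. Proofs are in Appendix~\ref{app:est}.

\subsection{Stopped Models and Their Variances}

We work with the loss $(1-r)/H=\phi^\top\vartheta$, where $\vartheta=(\mu(\cS)-\theta)/H$. Fix a set $\cK\subseteq\cS$ of \emph{known states} and put $\tphi(s,a)=\phi(s,a)\ind\{s\in\cK\}$ and $\tphi_t=\tphi(s_t,a_t)$. In the \emph{stopped} version of a model, a state outside $\cK$ incurs no loss and leads to an absorbing state $\dagger\notin\cS$ with $\tphi(\dagger,\cdot)=0$. Bursts and termination are unchanged. Let $J^\pi(s)\in[0,1]$ be the expected loss of $\pi$ from an observed state $s$ in the stopped model, and let $J^*=\min_\pi J^\pi$.

With the action-matrices $M_a=\int\mu(ds)\tphi(s,a)^\top$, the mean of $\tphi_t$ given $y_t=y=(s,a_1,\dots,a_\ell)$ is the \emph{belief feature}
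\[
x(y)^\top=\tphi(s,a_1)^\top M_{a_2}\cdots M_{a_\ell},\qquad \|x(y)\|_2\le1 .
\]
Suppose the agent plays $a_1,a_2,\dots$ from $s$ until the next burst and then pays $U(s')$ at the observed state $s'$, with $U(\dagger)=0$. Its expected loss is
\begin{equation}\label{eq:series}
\sum_{\ell\ge1}c_\ell\,x(y^\ell)^\top(\vartheta+\gamma\beta_{a_\ell}\mu U),\qquad y^\ell=(s,a_1,\dots,a_\ell),\quad c_\ell=\gamma^{\ell-1}\prod_{j<\ell}(1-\beta_{a_j}).
\end{equation}

From now on, $x$, $\E_0$, $J_0^\pi$ and $J_0^*$ refer to the stopped reference. The true stopped model has belief features $x^*$. For a function $F$ of records, write
\[
\av F_\pi=\E_0^\pi\sum_{t\le N}F(y_t),\qquad \av F_\rho=\sum_\pi\rho_\pi\av F_\pi .
\]
The function $F$ may depend on $\pi$, and we suppress this dependence.

Let $f_y(s)$ be the reference loss of $\pi$ from step $t+1$ on, given $y_t=y$, $s_{t+1}=s$ and $t<N$. Then
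\[
f_y=\beta_{a(y)}J^\pi_0+(1-\beta_{a(y)})\,\tphi(\cdot,\pi(y))^\top\alpha_y,\qquad \alpha_y=\vartheta^0+\gamma\mu^0f_{y\oplus\pi(y)},\quad\|\alpha_y\|_2\le2\sqrt d.
\]
We replace $J_0^\pi$ by $J_0^*$, which is common to all policies, and centre the result:
\begin{equation}\label{eq:g}
g_y=f_y+\beta_{a(y)}(J^*_0-J_0^\pi)-J_0^*(s(y)),\qquad|g_y|\le1.
\end{equation}
Its second moment given the record and its mean variance given the hidden state are
\[
\sigma^2(y)=x(y)^\top\mu^0g_y^2,\qquad \sigma_1^2(y)=\sigma^2(y)-\E_0\big[(\tphi_t^\top\mu^0g_y)^2\,\big|\,y_t=y\big].
\]

\begin{lemma}[Variance budget]\label{lem:budget}
If $\|J_0^\pi-J_0^*\|_\infty\le1/H$, then $\av{\sigma_1^2}_\pi=O(1)$ and $\av{\sigma^2}_\pi=O(\min\{H,1/\beta\})$.
\end{lemma}

\subsection{One Covariance Matrix for Each Next State}

To first order, $J^\pi(s_1)-J_0^\pi(s_1)$ equals $\gamma\av{x(y)^\top\delta g_y}_\pi$. We therefore want to estimate quantities $z^\top\delta g$ from episodes whose policies are drawn from a design $\rho$. Put $\tau=H^{-1/2}$ and $\lambda=K^{-2}$. For a matrix $\Sigma\succeq\lambda I$, define
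\begin{gather*}
v(y)=\tau+\sigma^2(y)+\frac{\sigma_1^2(y)}\tau+\frac{\|x(y)\|_{\Sigma^{-1}}}{\sqrt d},\qquad \omega_y(s)=\tau+g_y(s)^2,\\
\Lambda(s)=\tau\lambda I+\Big\langle\frac{\omega_y(s)}{v(y)}\,x(y)x(y)^\top\Big\rangle_\rho .
\end{gather*}
The weight $\omega_y(s)$ favours a record $y$ at states where $|g_y|$ is large. By Lemma~\ref{lem:budget}, such states are rarely reached from $y$, so their probability is measured with little noise. For $z\in\R^d$ and $g:\cS\to[-1,1]$, the \emph{fine} and \emph{coarse} instruments are
\[
G_{z,g}(y,s)=\frac{\omega_y(s)}{v(y)}\,x(y)^\top\Lambda(s)^{-1}z\;g(s),\qquad
G^\flat_{z,g}(y,s)=\frac{x(y)^\top\Sigma^{-1}z}{v(y)}\;g(s).
\]
Both are set to zero at $s=\dagger$. Let $\Var(z,g)=\av{x(y)^\top\mu^0G_{z,g}(y,\cdot)^2}_\rho$.

\begin{lemma}[Design]\label{lem:design}
Let $\Pi'$ be a finite set of policies with $\|J_0^\pi-J_0^*\|_\infty\le1/H$. There are a distribution $\rho$ on $\Pi'$ and a matrix $\Sigma=\lambda I+\av{xx^\top/v}_\rho$ such that, for every $\pi\in\Pi'$,
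\begin{equation}\label{eq:design}
\big\langle\sqrt{\Var(x(y),g_y)}\big\rangle_\pi=O(d\sqrt W),\qquad\av{\|x\|_{\Sigma^{-1}}}_\pi=O(\sqrt{dW}).
\end{equation}
Moreover, if $\|z\|_{\Sigma^{-1}}\le1$ and $G\in\{G_{z,g},G^\flat_{z,g}\}$, then
\begin{equation}\label{eq:unbiased}
|G|\le2\sqrt{dH},\qquad\big\|\av{x(y)G(y,s)}_\rho-z\,g(s)\big\|_2\le1/K\quad(s\in\cS).
\end{equation}
\end{lemma}

\subsection{From Data-Bursts to One-Step Errors}

Most bursts do not show the preceding state, so they do not supply a transition. We can still estimate sums of one-step errors. For a bounded $G$ with $G(\cdot,\dagger)=0$, let $\bar G(y,s)=\gamma\,\tphi(s,a(y))^\top\mu^0G(y,\cdot)$ and
\begin{gather*}
\cP G(y,s)=\beta_{a(y)}\bar G(s\oplus\pi(s),s)+(1-\beta_{a(y)})\bar G(y\oplus\pi(y),s),\\
T(G)=\sum_{t<N}\frac{B_t}{\beta_{a_t}}\,(G-\cP G)(y_t,s_{t+1})-\bar G(y_1,s_1).
\end{gather*}
The second term of $\cP G$ accounts for the action that would have been played without the burst. The statistic $T(G)$ is observable and linear in $G$, and $|T(G)|\le2N\|G\|_\infty/\beta$.

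\begin{lemma}[Burst statistic]\label{lem:stat}
In the true stopped model, $\E^\pi T(G)=\gamma\,\E^\pi\sum_{t\le N}\tphi_t^\top\delta G(y_t,\cdot)$. If $|\tphi(s,a)^\top\delta G(y,\cdot)|\le e$ for all $s,a,y$, then
\[
\E^\pi T(G)^2\le\frac{20}\beta\,\E^\pi\sum_{t\le N}\tphi_t^\top\mu\, G(y_t,\cdot)^2+4(eH/\beta)^2.
\]
\end{lemma}

\section{Episodic Learning and Regret Analysis}\label{sec:alg}

The algorithm learns at two levels. A small number of deliberate \emph{probes} determine the model to accuracy $\kappa$ on the known states. Elimination then improves the accuracy along the policies that remain plausible. Set
\[
P=(dAH\log K/\beta)^{C_1},\qquad\kappa=\frac1{8P^2},\qquad m_0=\lceil72P^2/\kappa^2\rceil,\qquad Z=C_2\,m_0\,d\log K/\beta^2,
\]
for large absolute constants $C_1,C_2$. The exponents hidden in $\poly$ in the lemmas below do not depend on $C_1$, so $P$ can be chosen to dominate all these quantities. We assume $K\ge8P^2$, since otherwise Theorem~\ref{thm:up} follows from $\cR_K\le HK$. Proofs are in Appendix~\ref{app:alg}.

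\subsection{Known States and Test Functions}

A probe is a fully observed transition $(\phi_i,r_i,s_i')$. At most one is collected per episode. Let $\Gamma=\lambda I+\sum_i\phi_i\phi_i^\top$, and round its entries to multiples of $\lambda/(2d)$ to obtain $\widetilde\Gamma$. Then $\frac12\Gamma\preceq\widetilde\Gamma\preceq\frac32\Gamma$. The known set is
\[
\cK=\{s:\ \max_a\|\phi(s,a)\|_{\widetilde\Gamma^{-1}}\le\kappa/(6P)\}.
\]
There are $\exp(\poly)$ possible known sets.

\begin{lemma}[Policy class]\label{lem:Pi}
For each $\cK$ there is a set $\Pi$ of policies with $\log|\Pi|\le\poly$ such that every stopped model has some $\pi\in\Pi$ with $\|J^\pi-J^*\|_\infty\le1/K$.
\end{lemma}

Let $q(s)=(1,J_0^*(s),(\tphi(s,a))_{a\in\cA})$. Then \eqref{eq:g} reads $g_y=w(y)^\top q$, where $w(y)$ has entries $-J_0^*(s(y))$, $\beta_{a(y)}$, and $(1-\beta_{a(y)})\alpha_y$ in the block of action $\pi(y)$. Put $\zeta(y)=(x(y),w(y),1/v(y))$.

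\begin{definition}\label{def:G}
The class $\cG$ consists of all functions $\cS\to[-1,1]$ of the form
\[
s\mapsto p_1\big(q(s),\Lambda'(s)^{-1}\big)+\sum_{\ell\ge1}c_\ell\Big(p_2(\zeta(y^\ell))+\xi\,|u^\top x(y^\ell)|\Big),
\]
where $y^\ell,c_\ell$ are generated by $\pi$ from $s$ as in \eqref{eq:series}. We allow any possible $\cK$, any $\pi\in\Pi$, any reference model, and any $\Sigma$ with $\lambda I\preceq\Sigma\preceq KI$. The polynomials $p_1,p_2$ have degree at most $9$. The entries of the symmetric matrix $\Lambda'(s)\succeq K^{-3}I$ are quadratic forms in $q(s)$. All coefficients, including $\xi$ and $u$, are bounded by $K^{C_0}$ for a large absolute constant $C_0$.
\end{definition}

\begin{lemma}[Covering number]\label{lem:cover}
The class $\cG$ has a $K^{-2}$-net in the supremum norm of size $\exp(\poly)$.
\end{lemma}

The confidence set $\cM$ consists of the models $(\mu',\theta')$ with $\phi_i^\top\theta'=r_i$ for every probe and
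\[
\sup_{g\in\cG}\Big\|\sum_i\phi_i\big(g(s_i')-\phi_i^\top\mu'g\big)\Big\|_{\Gamma^{-1}}\le P .
\]
Let $\Pi_0$ contain those $\pi\in\Pi$ for which $\|J^\pi-J^*\|_\infty\le1/K$ in the stopped version of some member of $\cM$.

\subsection{The Algorithm}

Let $\varepsilon_n=C_3d^{3/2}\sqrt{W\log K/(\beta n)}+2PZ/n$ for a large absolute constant $C_3$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Elimination with next-state weights}

\smallskip
\textbf{Start of an epoch.} Compute $\cK,\cM,\Pi_0$ from the probes so far, and freeze them. Set $\Pi'=\Pi_0$ and pick any reference in $\cM$. (If $\cM$ is empty, play arbitrarily from now on.)

\smallskip
\textbf{For} phases of size $n=1,4,16,\dots$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Take $\rho,\Sigma$ from Lemma~\ref{lem:design}. Play $n$ episodes with independent policies from $\rho$. Let $\widehat T(G)$ be the average of $T(G)$ over them.
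\item For $\pi\in\Pi'$, set $\widehat J^\pi=J_0^\pi(s_1)+\av{\widehat T(G_{x(y),g_y})}_\pi$.
\item Remove from $\Pi'$ all $\pi$ with $\widehat J^\pi>\min_{\pi'\in\Pi'}\widehat J^{\pi'}+2\varepsilon_n$.
\item Take as the next reference a model $(\mu^1,\theta^1)\in\cM$ that minimizes, up to $1/K$,
\[
\sup\big\{|\widehat T(G^\flat_{z,g})-\gamma z^\top(\mu^1-\mu^0)g|:\ \|z\|_{\Sigma^{-1}}\le1,\ g\in\cG\big\}.
\]
\end{enumerate}
\textbf{Probing.} On first observing a state $s\notin\cK$ in an episode, play the action that maximizes $\|\phi(s,a)\|_{\widetilde\Gamma^{-1}}$. If a burst follows at once, store the transition as a probe. Finish the episode arbitrarily and set $T=0$ for it. After $m_0$ new probes, abandon the phase and start a new epoch.
}}
\end{center}

\subsection{Theoretical Guarantees}

An episode \emph{escapes} if it visits a state outside $\cK$, whether or not this is observed.

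\begin{lemma}[Probes]\label{lem:probe}
There are $O(d\log K)$ epochs, and the expected number of escapes is at most $Z$. With probability $1-O(1/K)$, there are at most $Z$ escapes and $\cM$ always contains the true model. Any two members of $\cM$ satisfy, for all $s,a$ and $g\in\cG$,
\begin{equation}\label{eq:close}
|\tphi(s,a)^\top(\mu'-\mu'')g|\le\kappa,\qquad|\tphi(s,a)^\top(\vartheta'-\vartheta'')|\le1/(HK).
\end{equation}
For every reference in $\cM$ and every $\pi\in\Pi_0$, we have $\|J_0^\pi-J^*_0\|_\infty\le6H\kappa\le1/H$.
\end{lemma}

We measure the error of the current reference along the surviving policies, in the true stopped model:
\[
\|x\|_\delta=\sup_{g\in\cG}|x^\top\delta g|,\qquad\cE=\max_{\pi\in\Pi'}\E^\pi\sum_{t\le N}\|x^*(y_t)\|_\delta .
\]
If the true model is in $\cM$, then $\cE\le H\kappa$.

\begin{lemma}[One phase]\label{lem:phase}
Condition on the history before a phase of size $n\le K$, and suppose that the true model is in $\cM$. The following holds with probability $1-O(K^{-2})$. If the phase is completed with at most $Z$ escapes, then for all $\pi\in\Pi'$,
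\begin{equation}\label{eq:fine}
|\widehat J^\pi-J^\pi(s_1)|\le Cd^{3/2}\sqrt{\frac{W\log K}{\beta n}}+P\Big(\kappa\cE+\sqrt{\kappa/n}+Z/n\Big),
\end{equation}
and the error of the next reference satisfies
\begin{equation}\label{eq:coarse}
\cE_{\rm next}\le P\big(n^{-1/2}+Z/n+\kappa\cE\big).
\end{equation}
\end{lemma}

The recursion \eqref{eq:coarse} keeps $\cE$ of order $P/\sqrt n$ for large $n$. This error enters \eqref{eq:fine} multiplied by $\kappa$, so the large factor $P$ does not reach the leading term.

\section{Hard Instances}\label{sec:low}

Both lower bounds use one template. An action applies a test to the current state and then prepares the next state.

\begin{definition}
A \emph{test system} consists of a finite set $\Omega$, tests $f:\Omega\to\{0,1\}$ divided into $n\ge64$ classes, preparations $(\nu^+,\nu^-)$ that are pairs of laws on $\Omega$, and functions $h_1,\dots,h_n:\Omega\to[-1,1]$. It has parameters $\chi\in[\max\{\beta,1/H\},1]$, $\varrho\in(0,1/2]$, $\eta\in(0,\min\{\chi,1/2\}]$ and $u,\alpha>0$. With $\E_\Omega$ denoting the uniform average, we require:
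\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item Every point passes some test. Every test has $\E_\Omega f=1-u$, and $\eta u\le\min\{\varrho\chi/2,1/H\}$.
\item A preparation and a test are either \emph{matched}, meaning $\nu^+(f=1)=\nu^-(f=0)=1$, or \emph{mismatched}, meaning $\nu^\pm(f=0)\ge2\varrho$. Every test has a matched preparation. If $\chi=1$, we drop $\nu^-$ and the conditions on it.
\item $\E_\Omega h_i=0$, and $\E_\Omega[h_if]=0$ for $f$ outside class $i$. The maximum of $\E_\Omega[h_if]$ over class $i$ is $\alpha$.
\end{enumerate}
\end{definition}

For $\epsilon\in(0,1/2]$, instance $i$ has live states $\Omega$ with reward $1$, including $s_1$, and an absorbing dead state with reward $0$. An action is a test $f$ together with a preparation. If $f(s)=0$, the agent dies with probability $\chi$. If it survives, the next state has law $(1-\eta)\nu^\pm+\eta\upsilon_i$, where the sign is $+$ if $f(s)=1$ and $-$ otherwise. Here $\upsilon_i$ has density $1+\epsilon h_i$ relative to the uniform law. Instance $0$ has $h_0=0$.

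Suppose all the laws $\nu^\pm$ are mixtures of $d_0$ fixed laws. Take as coordinates of $\mu$ these laws, $\upsilon_i$, and two copies of the point mass at the dead state, one used by live states and one by the dead state. Let $\phi$ hold the mixture weights. Let $\theta$ be $0$ on the last coordinate and $1$ elsewhere. Then Assumption~\ref{as:lin} holds with $d=d_0+3$, and $\phi$ does not depend on $i$.

Call a step \emph{blind} if its state was not observed. Let $N_i$ count the live blind steps that use a test of class $i$. The \emph{$i$-th observer} sees the learner's history and the times of death. It also sees the state at each step counted by $N_i$, just after the action is chosen. Let $\KL_i$ be the divergence between the laws of its data in instance $0$ and instance $i$, in that order.

\begin{lemma}[Reduction to testing]\label{lem:reduce}
If $\frac1n\sum_i\KL_i\le10^{-5}$, then $\cR_K\ge c\,KH^2\eta\epsilon\alpha$ in some instance.
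\end{lemma}

The first family has $\chi=1$ and realizes the example after Corollary~\ref{cor} in dimension $O(\log H)$. In the second family death is slow. A failed test then stays hidden for about $\min\{H,1/\beta\}$ steps and masks later failures. This needs many independent tests whose passing and failing sets both support low-rank families of laws. We build them from the OR-of-ANDs function, using the classical quadratic gap between its certificate complexity and its degree (see \cite{BdW}). Both constructions are in Appendix~\ref{app:low}.

\section{Discussion and Future Work}

When the cost of learning the action-sequence features is counted, sporadic observations make linear RL polynomially harder. For $\beta\le1/2$ and large $K$, the factor lost relative to full observation is $\sqrt{W/\beta}$, up to powers of $d$ and subpolynomial terms.

Several questions remain. Our upper bound uses a fixed initial state and known observation probabilities, whereas \cite{RM} allows adversarial initial states once $\psi$ is given. Our lower-order term is polynomial in $A$, and we do not know whether this is necessary. The optimal power of $d$ is open, as is the rate for $\beta<H^{-1/2}$ when $d$ is held fixed. Finally, an efficient algorithm would have to deal with planning, which is hard for observable POMDPs in general \cite{GMR}.

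\appendix

\section{Off-Policy Estimation: Proofs}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
At each step of the stopped reference, reveal the termination coin, then the next state, then the burst coin. Consider the Doob martingale of the total loss. This loss is at most $N/H$, so the expected quadratic variation is at most $2$. For $t<N$, revealing $s_{t+1}$ moves the martingale by $f_{y_t}(s_{t+1})$ minus its conditional mean. Also $|g_y-(f_y-J_0^\pi(s(y)))|\le2/H$. Hence $\gamma\av{\sigma_1^2}_\pi\le4+8/H$.

Split the episode at its bursts into segments. For $t<N$, let $Y_t$ be the change of the martingale from the start of the current segment until $s_{t+1}$ is revealed. It equals $f_{y_t}(s_{t+1})-J^\pi_0(s(y_t))$ plus the loss incurred in the segment so far. Thus $|g_{y_t}(s_{t+1})|\le|Y_t|+3|y_t|/H$. The burst coin comes next and succeeds with probability at least $\beta$, so
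\[
\beta\gamma\av{\sigma^2}_\pi\le\E_0\sum_{t<N}B_t\big(|Y_t|+3|y_t|/H\big)^2 .
\]
Each segment contributes at most one term. Doob's $L^2$ inequality within each segment gives $\E_0\sum_tB_tY_t^2\le8$, and $\sum_tB_t|y_t|^2\le N^2$. Therefore $\av{\sigma^2}_\pi=O(1/\beta)$. Finally, $\sigma^2\le1$ gives $\av{\sigma^2}_\pi\le H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\textbf{A fixed point.} Let
\[
\Psi_\pi=\Big\langle\frac{\Var(x(y),g_y)+d\|x(y)\|^2_{\Sigma^{-1}}}{v(y)}\Big\rangle_\pi,\qquad\Psi_\rho=\sum_\pi\rho_\pi\Psi_\pi .
\]
Map $(\rho,\Sigma)$ to $(\rho',\Sigma')$, where $\rho'_\pi\propto\rho_\pi+(\Psi_\pi-\Psi_\rho)_+$ as in \cite{Nash}, and $\Sigma'=\lambda I+\av{xx^\top/v}_\rho$. By dominated convergence, this is a continuous self-map of the product of the simplex and $\{\lambda I\preceq\Sigma\preceq(\lambda+H/\tau)I\}$. Take a Brouwer fixed point. Some $\pi$ in the support of $\rho$ has $\Psi_\pi\le\Psi_\rho$, which forces the normalizing constant of $\rho'$ to be $1$. Hence $\Psi_\pi\le\Psi_\rho$ for all $\pi$. At this point
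\[
\Lambda(s)\succeq\tau\Sigma,\qquad\av{\|x\|^2_{\Sigma^{-1}}/v}_\rho\le d,\qquad\av{\omega_y(s)\|x\|^2_{\Lambda(s)^{-1}}/v}_\rho\le d .
\]

\textbf{The average variance.} The measure $\nu=\sum_i|\mu_i^0|$ has mass at most $d$. Let $p_t\in[0,1]$ be the density of $\tphi_t^\top\mu^0$ relative to $\nu$, and let $m_t=\tphi_t^\top\mu^0g_{y_t}$. Put
\[
b_y(s)=\E_0[p_t(s)\mid y_t=y],\qquad D_y(s)=\E_0[(g_y(s)-m_t)^2p_t(s)\mid y_t=y].
\]
Then $\int D_y\,d\nu=\sigma_1^2(y)$ and $\E_0[m_t^2\mid y_t=y]\le\sigma^2(y)$. Since $p_t\le1$,
\begin{equation}\label{eq:key}
\omega_y(s)\,b_y(s)\le\tau+2\sigma^2(y)+2D_y(s)\le2v(y)+2D_y(s).
\end{equation}
Use $\av{g_y(s)^2xx^\top/v}_\rho\preceq\Lambda(s)$, then \eqref{eq:key}, and then $\omega_y\le2$ and $\sigma_1^2\le\tau v$:
\begin{align*}
\Big\langle\frac{\Var(x(y),g_y)}{v(y)}\Big\rangle_\rho
&\le\int\Big\langle\frac{\omega_y(s)^2\,b_y(s)}{v^2}\|x\|^2_{\Lambda(s)^{-1}}\Big\rangle_\rho\nu(ds)\\
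&\le2\int\Big\langle\frac{\omega_y(s)}{v}\|x\|^2_{\Lambda(s)^{-1}}\Big\rangle_\rho\nu(ds)+4\Big\langle\frac{\sigma_1^2}{\tau v}\cdot\frac{\|x\|^2_{\Sigma^{-1}}}v\Big\rangle_\rho\le2d^2+4d .
\end{align*}
Thus $\Psi_\pi\le7d^2$ for every $\pi\in\Pi'$.

\textbf{Conclusion.} By Cauchy--Schwarz, the two quantities in \eqref{eq:design} are at most $\sqrt{7d^2\av v_\pi}$ and $\sqrt{7d\av v_\pi}$. Lemma~\ref{lem:budget} now gives $\av v_\pi\le O(W)+\sqrt{7\av v_\pi}$. Hence $\av v_\pi=O(W)$, which proves \eqref{eq:design}.

The bound on $|G|$ follows from $\|x\|_{\Sigma^{-1}}\le\sqrt d\,v$ and $\Lambda(s)\succeq\tau\Sigma$. The differences in \eqref{eq:unbiased} equal $-\tau\lambda\Lambda(s)^{-1}z\,g(s)$ and $-\lambda\Sigma^{-1}z\,g(s)$. Both have norm at most $\sqrt\lambda=1/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Write $O_t=(y_t,s_{t+1})$. Given $O_t$ and $t<N$, the variable $B_t/\beta_{a_t}$ has mean $1$ and $\bar G(y_{t+1},s_{t+1})$ has mean $\cP G(O_t)$. Hence
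\[
\E T(G)=\E\sum_{t<N}G(O_t)-\E\sum_{t\le N}\bar G(y_t,s_t),
\]
which is the first claim.

Define $\bar G_*,\cP_*,T_*$ with $\mu$ in place of $\mu^0$. Then $|T-T_*|\le eN/\beta$, and
\[
T_*=\sum_{t<N}\Big(\frac{B_t}{\beta_{a_t}}-1\Big)(G-\cP_*G)(O_t)+\Big[\sum_{t<N}(G-\cP_*G)(O_t)-\bar G_*(y_1,s_1)\Big].
\]
The process $(O_t)_{t<N}$ is a killed Markov chain with transition operator $\cP_*$. Let $S=\E\sum_{t<N}G(O_t)^2$. Jensen's inequality gives $\E\sum_{t<N}(\cP_*G)(O_t)^2\le S$. So the first sum is a martingale with second moment at most $4S/\beta$. The bracket is the sum of the innovations of $\ind\{t<N\}G(O_t)$ in the filtration of the chain, so its second moment is at most $S$. Thus $\E T_*^2\le10S/\beta$, and the second claim follows.
\end{proof}

\section{Episodic Learning: Proofs}\label{app:alg}

Since $K\ge8P^2$, each of $d,A,H,1/\beta,1/\kappa$ is at most $K$, and $\Sigma\preceq KI$. All functions that we place in $\cG$ below are either multiples of a member of $\cG$ by a number in $[-1,1]$, or have coefficients $K^{O(1)}$ with an exponent independent of $C_0$ and $C_1$. This fixes $C_0$.

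We use the following simulation identity. Let $k(y_t,s_t)$ be a bounded cost per step. Let $F_y(s)$ be its expected sum from step $t+1$ on in the stopped reference, given $y_t=y$, $s_{t+1}=s$ and $t<N$. Telescoping the reference cost-to-go along a trajectory of the true stopped model gives
\begin{equation}\label{eq:sim}
(\E^\pi-\E_0^\pi)\sum_{t\le N}k(y_t,s_t)=\gamma\,\E^\pi\sum_{t\le N}\tphi_t^\top\delta F_{y_t}=\gamma\,\E^\pi\sum_{t\le N}x^*(y_t)^\top\delta F_{y_t}.
\end{equation}
The same identity holds for any two models and any observed starting state.

\subsection{Covering Numbers and Probes}

\begin{proof}[Proof of Lemmas~\ref{lem:Pi} and~\ref{lem:cover}]
In any model, $M_{a_1}\cdots M_{a_\ell}=\int\mu(ds)\,x(s,a_1,\dots,a_\ell)^\top$ has operator norm at most $\sqrt d$, as observed in \cite{RM}. If the action-matrices of two models are entrywise $e$-close, telescoping shows that their products of length $\ell$ differ by at most $\ell d^2e$. Also $\sum_\ell\ell c_\ell\le H^2$. Hence \eqref{eq:series} is $K^{O(1)}$-Lipschitz in $(\vartheta,(M_a)_a,\mu U)$ for $U$ with values in $[0,1]$, uniformly over states and action-sequences.

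Partition the models by the cube of side $K^{-C}$ containing $(\vartheta,(M_a)_a,\mu J^*)$. Let $\Pi$ contain an optimal policy of one model from each nonempty cube. Within a cube, the series \eqref{eq:series} with $U=J^*$ varies by at most $K^{-3}$. The chosen policy therefore loses at most $2K^{-3}$ per segment in every model of that cube. There are at most $H$ segments in expectation, which proves Lemma~\ref{lem:Pi}.

For Lemma~\ref{lem:cover}, fix one of the $\exp(\poly)$ pairs $(\cK,\pi)$. Describe a member of $\cG$ by its coefficients together with
\[
\vartheta^0,\qquad\mu^0J_0^\pi,\qquad\Big(\int qq^\top d\mu^0_i\Big)_{i\le d},\qquad\Sigma .
\]
These are $(2dA)^{O(1)}$ numbers of size $K^{O(1)}$. They include the action-matrices and $\mu^0J_0^*$. Suppose that two descriptions are $e$-close.

By \eqref{eq:series}, the two versions of $J_0^*$, and hence of $q$, are uniformly $K^{O(1)}e$-close. The same holds for $\alpha_y$, which is such a series with the leading factor $\tphi^\top$ removed, and hence for $w(y)$. The two versions of $x(y)$ are $|y|K^{O(1)}e$-close.

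Next, $\E_0[\tphi_t\tphi_t^\top\mid y_t=y]$ equals $x(y)x(y)^\top$ if $|y|=1$. If $y=y'\oplus a$ for a record $y'$, it equals $\sum_ix_i(y')\int\tphi(\cdot,a)\tphi(\cdot,a)^\top d\mu_i^0$. So $\sigma^2$ and $\sigma_1^2$ are polynomials of bounded degree in quantities already controlled. Since $v\ge\tau$ and $\Sigma\succeq\lambda I$, the two versions of $\zeta(y)$ are $|y|K^{O(1)}e$-close. Inversion is $K^6$-Lipschitz on matrices $\succeq K^{-3}I$. The two functions are therefore uniformly $K^{O(1)}e$-close. One function from each nonempty cube of side $K^{-C}$ gives the net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Relative to the matrix $\Gamma$ frozen for the epoch, each new probe has $\|\phi_i\|^2_{\Gamma^{-1}}\ge\kappa^2/(72P^2)$. Thus $m_0$ probes multiply $\det\Gamma$ by at least $1+\sum_i\|\phi_i\|^2_{\Gamma^{-1}}\ge2$. There are at most $1+d\log_2(1+K^3)$ epochs, and so $O(m_0d\log K)$ probes.

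The first unknown state of an escaping episode is observed with probability at least $\beta$. A probe then follows with probability at least $\gamma\beta$. Given the past, each escape therefore yields a probe with probability at least $\beta^2/2$. This bounds the expected number of escapes, and a Chernoff bound gives the high-probability statement.

Whether a probe is completed does not depend on its next state. For fixed $g$, the self-normalized bound \cite[Theorem 1]{AYPS} thus gives, with probability $1-p$ and at all times,
\[
\Big\|\sum_i\phi_i\big(g(s_i')-\phi_i^\top\mu g\big)\Big\|^2_{\Gamma^{-1}}\le8\log\big(\det(\Gamma/\lambda)^{1/2}/p\big).
\]
Take a union bound over the net of Lemma~\ref{lem:cover}. Passing from the net to $\cG$ changes the norm by at most $2K^{-3/2}$. So the true model always lies in $\cM$, with probability $1-1/K$.

For two members of $\cM$, we have $\|(\Gamma-\lambda I)(\mu'-\mu'')g\|_{\Gamma^{-1}}\le2P$, and hence $\|(\mu'-\mu'')g\|_\Gamma\le3P$. We also have $\|\theta'-\theta''\|_\Gamma\le2\sqrt{d\lambda}$. The definition of $\cK$ gives \eqref{eq:close}.

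For $\pi\in\Pi$, the functions $f_y$ belong to $\cG$ by \eqref{eq:series}. By \eqref{eq:sim} and \eqref{eq:close}, the function $J^\pi$ varies over $\cM$ by at most $H\kappa+1/K$. Compare $\pi\in\Pi_0$ with the policy that Lemma~\ref{lem:Pi} provides for the reference. This gives $\|J_0^\pi-J_0^*\|_\infty\le2H\kappa+4/K\le6H\kappa$.
\end{proof}

\subsection{Analysis of One Phase}

Throughout this subsection the true model lies in $\cM$ and $\pi\in\Pi'$.

\begin{lemma}[Change of dynamics]\label{lem:transfer}
Let $k(y,s)=\tphi(s,a(y))^\top u(y)+|u_0^\top x(y)|$, where each entry of $u(y)$ is a polynomial of degree at most $8$ in $\zeta(y)$. Suppose that these coefficients and $u_0$ are $K^{O(1)}$, and that $|k|\le b$ with $1/K\le b\le K^{O(1)}$. Then
\[
\Big|(\E^\pi-\E_0^\pi)\sum_{t\le N}k(y_t,s_t)\Big|\le bH\cE .
\]
\end{lemma}

\begin{proof}
The reference cost-to-go from an observed state $s$ is
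\[
U(s)=\sum_\ell c_\ell\Big(x(y^\ell)^\top\big(u(y^\ell)+\gamma\beta_{a_\ell}\mu^0U\big)+|u_0^\top x(y^\ell)|\Big),
\]
and $\beta_{a_\ell}$ is a coordinate of $\zeta(y^\ell)$. From an unobserved state $s$ after record $y$, the cost-to-go is affine in $\tphi(s,\pi(y))$. The function $F_y$ is a mixture of these two and is bounded by $bH$. Hence $F_y/(bH)\in\cG$, and \eqref{eq:sim} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
By linearity in $z$, it suffices to study instruments with $\|z\|_{\Sigma^{-1}}\le1$. They are bounded by $b=2\sqrt{dH}$. For coarse instruments we take $g\in\cG$. For fine instruments we take $g$ from the class
\[
\mathcal F=\big\{\beta_aJ_0^*+\tphi(\cdot,a')^\top\alpha-m:\ a,a'\in\cA,\ \|\alpha\|_2\le2\sqrt d,\ m\in[0,1]\big\}\cap\{|g|\le1\},
\]
which contains every $g_y$. The fine instruments have a $1/K$-net of log-size $O(d\log K)$, because $A\le K$. The coarse instruments have one of log-size $\poly$.

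\medskip\noindent\textbf{(i) Means.} For either kind of instrument, $G(y,\cdot)/b\in\cG$. Thus $|\tphi^\top\delta G(y,\cdot)|\le b\kappa$ by \eqref{eq:close}. The vector $\delta G(y,\cdot)$ is a polynomial of degree at most $4$ in $\zeta(y)$. Lemmas~\ref{lem:stat} and~\ref{lem:transfer} show that $\E^\rho T(G)$ is within $b\kappa H\cE$ of $\gamma\av{x(y)^\top\delta G(y,\cdot)}_\rho$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:mean}
|\E^\rho T(G)-\gamma z^\top\delta g|\le b\kappa H\cE+2d/K .
\end{equation}

\medskip\noindent\textbf{(ii) Second moments.} For a fine instrument, $G(y,\cdot)^2/b^2\in\cG$, and $\mu^0G(y,\cdot)^2$ has degree at most $8$ in $\zeta(y)$. In Lemma~\ref{lem:stat}, replace $\mu$ by $\mu^0$ using \eqref{eq:close}. Then replace $\E$ by $\E_0$ using Lemma~\ref{lem:transfer} and $\cE\le H\kappa$. This gives
\[
\E^\rho T(G_{z,g})^2\le20\,\Var(z,g)/\beta+\poly\cdot\kappa .
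\]

\medskip\noindent\textbf{(iii) Concentration.} Couple the phase with $n$ independent episodes of the true stopped model, so that corresponding episodes agree unless they escape. Generate all $n$ even if the phase is abandoned. With probability $1-K^{-3}$, all lengths are at most $5H\log K$. On this event every statistic is bounded by $\poly$, and $Z$ escapes change $\widehat T$ by at most $\poly\cdot Z/n$. Truncating at this length changes means by at most $\poly/K$.

Apply Bernstein's inequality to the truncated stopped episodes, take a union bound over each net, and use \eqref{eq:mean}. The bounds extend from the nets because $T$ and $\sqrt{\Var}$ are Lipschitz in $G$. With probability $1-O(K^{-2})$, for all $z\in\R^d$ and all $g$ in the respective class,
\begin{align}
|\widehat T(G_{z,g})-\gamma z^\top\delta g|&\le C\sqrt{\frac{\Var(z,g)\,d\log K}{\beta n}}+\poly\cdot\big(\kappa\cE+\sqrt{\kappa/n}+Z/n\big)\|z\|_{\Sigma^{-1}},\label{eq:c1}\\
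|\widehat T(G^\flat_{z,g})-\gamma z^\top\delta g|&\le\poly\cdot\big(\kappa\cE+n^{-1/2}+Z/n\big)\|z\|_{\Sigma^{-1}}.\label{eq:c2}
\end{align}

\medskip\noindent\textbf{(iv) Policy values.} By \eqref{eq:sim} and \eqref{eq:close}, $J^\pi(s_1)-J_0^\pi(s_1)$ is within $1/K$ of $\gamma\E^\pi\sum_t\tphi_t^\top\delta f_{y_t}$. The measure $\tphi_t^\top\delta$ annihilates constants, and $(J_0^\pi-J_0^*)/(6H\kappa)\in\cG$. So replacing $f_y$ by $g_y$ costs at most $6H\kappa\cE$. Next, $\delta g_y$ is linear in $w(y)$ and $|\tphi^\top\delta g_y|\le\kappa$. Lemma~\ref{lem:transfer} gives
\[
\big|J^\pi(s_1)-J_0^\pi(s_1)-\gamma\av{x(y)^\top\delta g_y}_\pi\big|\le7H\kappa\cE+1/K .
\]
Apply \eqref{eq:c1} with $(z,g)=(x(y),g_y)$, take $\av\cdot_\pi$, and use \eqref{eq:design}. This proves \eqref{eq:fine}.

\medskip\noindent\textbf{(v) The next reference.} The true model is a candidate in step 4. By \eqref{eq:c2}, every $u\in\mathcal U=\{(\mu-\mu^1)g:g\in\cG\}$ therefore satisfies $\|u\|_\Sigma\le\poly\cdot(\kappa\cE+n^{-1/2}+Z/n)$. By \eqref{eq:close}, it also satisfies $|\tphi^\top u|\le\kappa$ everywhere. Lemma~\ref{lem:transfer} and \eqref{eq:design} give
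\begin{equation}\label{eq:u}
\E^\pi\sum_{t\le N}|x(y_t)^\top u|\le O(\sqrt{dW})\,\|u\|_\Sigma+\kappa H\cE .
\end{equation}
We now replace $x$ by $x^*$. For $y=y^\ell=(s,a_1,\dots,a_\ell)$, telescoping gives
\[
(x^*(y)-x(y))^\top u=\sum_{j<\ell}x^*(y^j)^\top\delta e_j,\qquad e_j(s')=x(s',a_{j+1},\dots,a_\ell)^\top u .
\]
Each $e_j$ is linear in $\tphi(s',a_{j+1})$ and is an average of values of $\tphi^\top u$. So $e_j/\kappa\in\cG$, and the sum has absolute value at most $\kappa\sum_{j<\ell}\|x^*(y^j)\|_\delta$. Each step is followed by at most $H$ further steps in expectation. Replacing $x$ by $x^*$ in \eqref{eq:u} therefore costs at most $\kappa H\cE$.

Finally, choose a basis $(u_i)\subseteq\mathcal U$ of the span of $\mathcal U$ whose volume is at least half the supremum. This is a barycentric spanner \cite{AK}: by Cramer's rule, $\sup_{u\in\mathcal U}|x^\top u|\le2\sum_i|x^\top u_i|$ for all $x$. Summing the bounds over $i$ proves \eqref{eq:coarse}.
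\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

The events of Lemmas~\ref{lem:probe} and~\ref{lem:phase} hold for all phases with probability $1-O(1/K)$. Their failure contributes $O(H)$ to the regret. Assume that they hold.

Let $e_n=n^{-1/2}+Z/n$, so that $e_{4n}\ge e_n/4$. We claim that $\cE\le8Pe_n$ in the phase of size $n$. This holds for $n=1$. Since $8P\kappa\le1$, the recursion \eqref{eq:coarse} gives $\cE_{\rm next}\le2Pe_n\le8Pe_{4n}$, which proves the claim. As $\kappa=1/(8P^2)$, the bound \eqref{eq:fine} becomes $|\widehat J^\pi-J^\pi(s_1)|\le\varepsilon_n$.

The best policy of $\Pi_0$ is therefore never removed. Every policy used in the phase of size $4n$ satisfies $J^\pi(s_1)\le J^*(s_1)+4\varepsilon_n+1/K$. In an epoch with $K'$ episodes, these gaps sum to
\[
O\big(d^{3/2}\sqrt{WK'\log K/\beta}+PZ\log K\big).
\]
Stopping only removes losses, so $J^*(s_1)$ is at most the optimal loss in the real environment. The expected real loss of an episode is at most its stopped loss plus its probability of escape. By Lemma~\ref{lem:probe}, escapes add at most $Z$ in total. Sum over the $O(d\log K)$ epochs by Cauchy--Schwarz, and multiply by $H$ to return to rewards:
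\[
\cR_K=O\big(d^2H\sqrt{WK/\beta}\,\log K+HPZd\log^2K\big).
\]
Since $C_1$ is an absolute constant, the second term is $\poly$. \qed

\section{Hard Instances: Proofs}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Fix an instance $i\ge1$ and put $\bar\beta=1-\beta$. The best test $f$ of class $i$ fails under $\upsilon_i$ with probability $e=u-\epsilon\alpha$. Consider the policy that always uses a preparation matched to $f$. It applies $f$ on blind steps and a passing test on observed steps. Let $U^+$ and $U^-$ be its expected reward from the next step on, after a passed and a failed test respectively. With $\Delta=U^+-U^-$,
\begin{equation}\label{eq:U}
U^+=\gamma\big[1+U^+-\bar\beta\eta e\Delta\big],\qquad U^-=\gamma(1-\chi)\big[1+U^+-\bar\beta(1-\eta+\eta e)\Delta\big].
\end{equation}
Subtraction gives $\Delta=\chi U^+/(1-\gamma(1-\chi)\bar\beta(1-\eta))\in[U^+/4,U^+]$, because $1/H,\beta,\eta\le\chi$. Since $\eta e\le1/H$, the first equation then gives $U^+\ge H/4$. In particular, $\Delta\ge H/16$.

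Now consider any learner. At a live step, let $D$ be the probability that the current test fails, given the learner's history, its action, and survival so far. Given survival of this step as well, the probability becomes $D'=D(1-\chi)/(1-\chi D)$, read as $0$ if $\chi=1$. Put $\Phi(D)=(1-\eta)D'+\eta e$, a nondecreasing function. By \eqref{eq:U},
\begin{equation}\label{eq:bell}
\gamma(1-\chi D)\big[1+U^+-\bar\beta\Delta\Phi(D)\big]=U^+-\Delta D .
\end{equation}
Suppose the next step is blind. Let $D_{\rm new}$ be its failure probability, and let $I$ indicate that its test is outside class $i$. A matched test has $D_{\rm new}\ge\Phi(D)+\eta\epsilon\alpha I$. A mismatched test has $D_{\rm new}\ge\varrho$. Moreover, (T1) gives $\Phi(\varrho)+\eta\epsilon\alpha\le\varrho(1-\chi/2)+\eta u\le\varrho$. In both cases,
\[
D_{\rm new}\wedge\varrho\ \ge\ \Phi(D\wedge\varrho)+\eta\epsilon\alpha I .
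\]
Assign the potential $U^+-\Delta(D\wedge\varrho)$ to a live step, and $0$ after death or termination. Consider the next reward, plus the next potential, plus $\Delta\eta\epsilon\alpha I$ if the next step is live and blind. The conditional mean of this sum is at most
\[
\gamma(1-\chi D)\big[1+U^+-\bar\beta\Delta\Phi(D\wedge\varrho)\big]\le U^+-\Delta(D\wedge\varrho),
\]
by \eqref{eq:bell} at $D\wedge\varrho$. Let $N_{\rm b}$ count all live blind steps. Telescoping and $V^*(s_1)\ge1+U^+$ give
\begin{equation}\label{eq:gap}
\cR_K\ge\Delta\eta\epsilon\alpha\;\E_i[N_{\rm b}-N_i].
\end{equation}

If some instance has regret at least $KH/8$, we are done, since $H\eta\epsilon\alpha\le H\eta u\le1$. Otherwise, each instance has in expectation at least $KH/8$ live steps other than initial ones. Hence $\E_iN_{\rm b}\ge KH/16$. In every instance $\E N_i^2\le2K^2H^2$. Cauchy--Schwarz and the inequality $\int(\sqrt{dP_0}-\sqrt{dP_i})^2\le\KL_i$ give $\E_iN_i\le\E_0N_i+3KH\sqrt{\KL_i}$. Since $\sum_i\E_0N_i\le KH$, the average of $\E_iN_i$ is at most $KH(1/64+3\sqrt{10^{-5}})\le KH/32$. Now \eqref{eq:gap} proves the lemma. \qed

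\subsection{The Divergence}

Call a live state \emph{disclosed} if the $i$-th observer sees it. Every test applied to an undisclosed state is outside class $i$. By (T3), the test outcomes between disclosures have the same law in instances $0$ and $i$. Thus only disclosures contribute to the chain rule for $\KL_i$. Given the observer's data and survival, the state $s_{t+1}$ has some density $b_t\ge\eta$ in instance $0$, and density $b_t+\eta\epsilon h_i\ge b_t/2$ in instance $i$. Bounding each divergence by the chi-square divergence gives
\begin{equation}\label{eq:kl}
\KL_i\le2\epsilon^2\eta^2\;\E_0\sum_{t:\ s_{t+1}\text{ disclosed}}\E_\Omega[h_i^2/b_t],
\end{equation}
where the sum runs over all $K$ episodes.

\subsection{Proof of Theorem~\ref{thm:low}(a)}

Let $m=2^k$ be the largest power of two not exceeding $\sqrt H$, and let $k'$ be minimal with $2^{k'}-1\ge64/\beta$. Take $\Omega=\F_2^k\times\F_2^{k'}$. For $g\in\F_2^k$ and $0\ne j\in\F_2^{k'}$, the test $(g,j)$ fails at $(o,z)$ exactly when $o=g$ and $j^\top z=1$. Each test forms its own class, so $n\ge64m/\beta$. Let $h_{g,j}(o,z)=\ind\{o=g\}(-1)^{j^\top z}$.

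The preparation $\nu_g^+$ picks a uniform coordinate $l\le k$ and then a uniform point with $o_l\ne g_l$. These laws are mixtures of $d_0=2k$ fixed laws. The density of $\nu_g^+$ is $0$ on $\{o=g\}$ and at least $2/k$ elsewhere. Orthogonality of characters and $2km\le m^2\le H$ give (T1)--(T3) with
\[
\chi=1,\qquad\eta=\frac mH,\qquad u=\alpha=\frac1{2m},\qquad\varrho=\frac1{2km}.
\]
Let $i=(g,j)$. Every disclosure has $\eta^2\E_\Omega[h_i^2/b_t]\le\eta/m=1/H$. If the preceding preparation is not $\nu_g^+$, then $b_t\ge1/k$ on $\{o=g\}$, and the bound improves to $km/H^2$. In expectation there are at most $\beta KH$ bursts, and $\sum_i\E_0N_i\le KH$. Averaging \eqref{eq:kl} gives
\[
\frac1n\sum_i\KL_i\le2\epsilon^2K\Big(\frac\beta m+\frac{\beta km}H+\frac1n\Big)=O\Big(\frac{\epsilon^2K\beta k}{\sqrt H}\Big).
\]
Choose $\epsilon^2=c\sqrt H/(\beta kK)\le1/4$. Lemma~\ref{lem:reduce} gives regret $\Omega(KH\epsilon)$, as claimed. \qed

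\subsection{Proof of Theorem~\ref{thm:low}(b)}

\paragraph{Construction.} Let $k$ be minimal with $n=(2^k-1)^{k^2}\ge64X$. Then $3\le k=O(\log^{1/3}X)$. A point of $\Omega$ is a $k\times k$ array of blocks in $\F_2^k$. A test chooses a nonconstant affine form on each block, which produces a $k\times k$ array of bits. It passes if some row consists of ones. Two tests are in the same class if their linear parts agree. The function $h_i$ is $-1$ raised to the sum of the linear forms of class $i$.

Each test defines a preparation. The law $\nu^+$ picks a uniform row and conditions the uniform law on that row being all ones. The law $\nu^-$ picks a uniform entry in each row and conditions on these entries being zero. Each component imposes $k$ constraints, so $d_0\le(k^22^{k+1})^k=2^{O(k^2)}$. Both $|\cS|$ and $A$ are $2^{O(k^3)}=X^{O(1)}$. Set
\[
\chi=\max\{\beta,1/H\}\le\tfrac12,\qquad\varrho=\alpha=2^{-k^2},\qquad\eta=\varrho/(2H).
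\]

Condition (T1) is immediate, and $u,1-u\ge2^{-k}$. For (T3), write $1-f$ as a product over rows. Each factor has correlation $\pm2^{-k}$ with the parity of its row. Hence $\E_\Omega[h_if]=\pm\alpha$ within class $i$, and changing one constant term changes the sign. A test outside class $i$ has a different linear part on some block. On that block, the bit used by $h_i$ is independent of all the other bits involved, so the correlation is zero.

For (T2), a preparation is matched to its own test. Take any other test, and a row in which the two differ. On a block where they differ, the two bits are independent or opposite. Under $\nu^+$, the other test fails with probability at least $2^{-k}/k$, by selecting the differing row. It passes with probability at least $2^{-k}$, through an unselected row. Under $\nu^-$, it passes with probability at least $2^{-k}/k$, by selecting the differing entry. It fails with probability at least $2^{-k}$, through an unselected entry of each row. All four probabilities are at least $2\varrho$.

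Finally, every point lies in the support of some component of $\nu^+$ or $\nu^-$. So $\nu^++\nu^-$ has density at least $k^{-k}\ge\varrho$ everywhere.

\paragraph{Hidden failures mask new ones.} Work in instance $0$. At a live step, let $D_t$ be the failure probability given the $i$-th observer's data. Let $\ell_t$ be the number of steps since the last disclosed state, with $\ell_t=0$ if $s_t$ is disclosed. Put $\underline D_t=\min\{D_t,1-D_t\}$. If $s_{t+1}$ is undisclosed, a matched test gives $\underline D_{t+1}\ge(1-\chi)^2\underline D_t+\eta\varrho$. A mismatched test gives $\underline D_{t+1}\ge\varrho\ge\eta\varrho/\chi$. By induction,
\[
\underline D_t\ge\eta\varrho\sum_{j=0}^{\ell_t-1}(1-\chi)^{2j}\ge\frac{\eta\varrho}{16}\min\{\ell_t,1/\chi\}.
\]
Conditioning on survival at most halves either probability. Consequently,
\[
b_t\ge\eta+\varrho\,\underline D_t/4\ge c\,\eta\varrho^2\min\{\ell_t+1,1/\chi\}.
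\]
Substituting in \eqref{eq:kl} and separating bursts from the other disclosures gives
\[
\KL_i\le\frac{C\epsilon^2\eta}{\varrho^2}\,\E_0\Big[N_i+\beta\sum_{t\text{ live}}\Big(\chi+\frac{\ind\{\ell_t+1\le H\}}{\ell_t+1}\Big)\Big].
\]
The last fraction sums to at most $1+\log H$ between consecutive disclosures. The expected number of disclosures, including initial states, is at most $K+\beta KH+\E_0N_i\le2\chi KH+\E_0N_i$. The average of $\E_0N_i$ over $i$ is at most $KH/n\le\beta\chi KH$. Therefore
\[
\frac1n\sum_i\KL_i\le C\epsilon^2K\beta\chi\log H/\varrho .
\]
Choose $\epsilon^2=c\varrho/(K\beta\chi\log H)$, which is at most $1/4$ because $K\ge H/\beta$. Lemma~\ref{lem:reduce} gives
\[
\cR_K\ge c\,\varrho^{5/2}H\sqrt{\frac K{\beta\chi\log H}} .
\]
Since $1/\chi=\min\{H,1/\beta\}$ and $\varrho=e^{-O(\log^{2/3}X)}$, the proof is complete. \qed

\end{document}
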